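# Polynomial Rates and Sharp Exponents for Nash Equilibrium Seeking in Potential Games with Superlinear Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex potential games in which each player observes only its own partial gradient, and the feedback from iteration $k$ is delayed by up to $Dk^\alpha$. For $\alpha>1$, the known convergence rates are powers of $1/\log\log k$. We show that in every finite-dimensional game a polynomial rate is attainable, for the actions actually played and without any communication network. We then determine optimal exponents. For routing games the optimal rate is $k^{-2/(\alpha^{\Delta+1}-1)+o(1)}$, where $\Delta$ is the diameter of the players' interaction graph, regardless of the number of roads and routes. For potentials with quadratic growth, the optimal rate becomes superpolynomial exactly when the order of smoothness of the gradient reaches $\alpha^{\Delta+1}$. For linear delays we obtain rates $\exp(-\Theta(\log^2k))$ with matching constants. The lower bounds hold for all randomized protocols.

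## I. INTRODUCTION

In a potential game, a Nash equilibrium (NE) can be found by minimizing one function, of whose gradient each player sees only its own block. In applications such as routing, that information arrives late. Huang and Hu [1] analyzed an accelerated method when the delay at iteration $k$ is at most $Dk^\alpha$. They bounded the potential gap by $O(\log\log k/\log k)$ for $\alpha=1$ and by $O(\log\log\log k/\log\log k)$ for $\alpha>1$.

Such slow rates look unavoidable, because for $\alpha>1$ only $O(\log\log k)$ successive round trips fit into $k$ iterations. However, the number of actions that fit into one round trip grows without bound, while the dimension of the game stays fixed. This suggests two questions. Can players who see neither each other's actions nor each other's gradients use these spare iterations to converge polynomially? If they can, which features of the game determine the exponent?

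*Related Work:* Convergence under growing delays is also studied in [2]–[4]. Accelerated rates under delays are obtained in [5]–[7]. In particular, one can wait for fresh feedback before each accelerated step [5]. In the model of [1] this gives $O(1/\log^2k)$ for $\alpha=1$ and $O(1/(\log\log k)^2)$ for $\alpha>1$, the best rates we know of in the literature. Even gaining a constant factor per round trip would give only a power of $1/\log k$ when $\alpha>1$. The lower bounds in [5], [8], [9] show that spare queries do not help in the worst case, but they let the dimension grow with the horizon.

The closest work concerns a single optimizer making batches of queries: parallel search on a line [10], parallel convex optimization [11], and its stochastic version in fixed dimension [12]. Our lower bound combines nested perturbations, as in [12], with placing information at two distant nodes, as in [13]. Spreading discontent or messages through payoffs comes from completely uncoupled learning [14], [15]. That few queries determine a congestion game was shown for atomic games in [16]. We also adapt the proximity argument of [17] and the accuracy certificates of [18].

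*Our Contributions:* First, we give a protocol under which every played action profile has a polynomially small gap, uniformly over the smooth convex potential games of a given dimension (Theorem 1). Second, we prove upper and lower bounds for the returned profile, which is the criterion used in [1] (Theorems 2 and 3). They match under quadratic growth and locate a transition to superpolynomial rates. Third, we determine the exact exponent for routing games with arbitrary nondecreasing Lipschitz road costs (Theorem 4). For example, with quadratic delays and pairwise interacting players, the optimal rate is $k^{-2/3+o(1)}$.

These results concern the information available to the players. The protocols use large searches and rely on the exact feedback assumed in [1]; we do not propose them as practical methods.

*Basic Notations:* The norm $\|\cdot\|$ is Euclidean, and $|x|=\max_i\|x^i\|$ is the largest norm of a player's block. The projection onto the joint strategy space $\mathcal X$ is $\Pi$; it acts blockwise. For a set $S$ of players, $x^S$ and $\nabla_S\Phi$ collect their blocks. Logarithms are natural.

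## II. PRELIMINARIES

### A. Problem setup

There are $N$ players with strategy spaces $\mathcal X_i\subset\mathbb R^{n_i}$. Let $\mathcal X=\prod_i\mathcal X_i$ and $n=\sum_in_i$. The game has a potential $\Phi$ with set of minimizers $\mathcal X_*$. We write
$$\operatorname{gap}(x)=\Phi(x)-\min_{\mathcal X}\Phi .$$
No player can gain more than $\operatorname{gap}(x)$ by deviating from $x$.

**Assumption 1.** Each $\mathcal X_i\subseteq[0,1]^{n_i}$ is compact and convex with nonempty interior. The potential is convex and differentiable on $\mathcal X$, and $\nabla\Phi$ is $1$-Lipschitz with $\|\nabla\Phi\|\le1$.

This is the class of games used for delayed feedback in [1], after passing to affine hulls and rescaling by bounds that we take to be known.

**Assumption 2.** The feedback $g^i_k=\nabla_i\Phi(x_k)$ reaches player $i$ after a delay $d^i_k\le Dk^\alpha$, where $D>0$ and $\alpha\ge1$.

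Under a *protocol*, player $i$ chooses at iteration $k$ an action $x_k^i$ and a returned strategy $y_k^i$. It may use only the pairs $(t,g_t^i)$ with $t+d_t^i<k$. The players know their indices, the strategy spaces, $D$ and $\alpha$. They exchange no messages.

### B. Structure of a game and a projection inequality

**Definition 1.** Distinct players $i$ and $l$ are adjacent in the *interaction graph* if $\nabla_i\Phi(x)\ne\nabla_i\Phi(x')$ for some $x,x'\in\mathcal X$ that differ only in block $l$. The largest diameter of a connected component is denoted by $\Delta$.

Adjacency is symmetric, since it fails exactly when all mixed differences of $\Phi$ in blocks $i$ and $l$ vanish.

**Definition 2.** A game has *width* $w$ if $\Phi(x)=\sum_e\phi_e(W_ex)$ for finitely many differentiable functions $\phi_e$ and matrices $W_e\in\{0,\pm1\}^{w\times n}$. It has *quadratic growth* if $\operatorname{gap}(x)\ge\mu\operatorname{dist}(x,\mathcal X_*)^2$ for some $\mu>0$. It is *$s$-regular*, for $s\ge1$, if the derivatives of $\nabla\Phi$ of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$.

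Every game under Assumption 1 has width $n$ and is $1$-regular. Routing games have width $1$.

**Lemma 1.** Let $q\in\mathcal X$ and $\|\hat g-\nabla\Phi(q)\|\le\delta$. Put $q^+=\Pi(q-\hat g)$ and $G_q=q-q^+$. Then for all $x\in\mathcal X$,
$$\Phi(q^+)-\Phi(x)\le\langle G_q,q-x\rangle-\tfrac12\|G_q\|^2+\delta\|q^+-x\|.$$

*Proof:* Smoothness and convexity bound the left side by $\langle\nabla\Phi(q),q^+-x\rangle+\frac12\|G_q\|^2$. The projection gives $\langle\hat g,q^+-x\rangle\le\langle G_q,q^+-x\rangle=\langle G_q,q-x\rangle-\|G_q\|^2$. ∎

## III. NASH EQUILIBRIUM SEEKING AT A POLYNOMIAL RATE

For the played actions to converge, all experiments must take place near $\mathcal X_*$. There, one player may be unable to affect another's feedback, and so unable to tell it anything. The protocol below works because in that case the second player does not need the information.

For $q\in[0,1]^n$, define the proximal point
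$$p_\epsilon(q)=\arg\min_{x\in\mathcal X}\Big\{\Phi(x)+\frac\epsilon2\|x-q\|^2\Big\}.$$
The players tabulate this map on the grid $\mathbb G(\epsilon)=[0,1]^n\cap\epsilon\mathbb Z^n$ for decreasing $\epsilon$. Let $1/\epsilon_0$ be a sufficiently large integer, depending only on $n,D,\alpha$, and set
$$B=\lceil\alpha^N\rceil+3,\qquad\epsilon_j=\epsilon_0^{B^j},\qquad t_j=\epsilon_{j+1}^{-16n}.$$
Epoch $j\ge0$ occupies the iterations in $[t_j,t_{j+1})$. Within it we write
$$\epsilon=\epsilon_j,\qquad\delta=\epsilon_{j+1},\qquad h=\delta^4,\qquad\rho=(n+2)\epsilon.$$

The epoch begins with a table of profiles $(c_a)_{a\in\mathbb G(\epsilon)}$, of which each player stores its own blocks. We use the following objects.

- A *patch* is a triple $\omega=(a,a',\tau)$ with $a,a'\in\mathbb G(\epsilon)$ and $\tau\in\{0,\epsilon,\dots,1\}$. Its center is $c_\omega=(1-\tau)c_a+\tau c_{a'}$.
- Its *sites* are the profiles $x(\omega,z)=\Pi(c_\omega+hz)$ with $z\in\mathbb Z^n$ and $|hz|\le2\rho$. A site is *inner* if $\omega=(a,a,0)$ and $|hz|\le\rho$.
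- A *candidate* is a pair $(q,x)$ with $q\in\mathbb G(\delta)$ and $x$ an inner site.

All of these are enumerated by their indices in a fixed order, and each player can compute its own block of every site. The first phase of the epoch starts at $t_j$. After a phase starting at $t$, the next starts at $\lfloor(1+D)(2t)^\alpha\rfloor$. In unused iterations the players play $c_0$.

> **Algorithm 1: Search with Vetoes (Player $i$)**
>
> **Initialize:** $c_a^i=[\Pi(a)]^i$ for $a\in\mathbb G(\epsilon_0)$. **In each epoch:**
>
> 1. In one phase, play every site and record the feedback.
> 2. Veto each candidate $(q,x)$ for which $\max_{u\in\mathcal X_i}\langle\nabla_i\Phi(x)+\delta(x^i-q^i),\,x^i-u\rangle>4nh$.
> 3. Run $N-1$ relay phases. Each has one iteration for every candidate, player $l$, patch $\omega$, and ordered pair of site indices $z,z'$ differing only in block $l$. In that iteration, play $x^i(\omega,z')$ if $i=l$ and you have vetoed the candidate, and play $x^i(\omega,z)$ otherwise. If the resulting feedback differs from that recorded at $x(\omega,z)$, veto the candidate at the end of the phase.
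> 4. For each $q\in\mathbb G(\delta)$, take any candidate $(q,x)$ that you have not vetoed, and enter $x^i$ as $c^i_q$ in the next table.

Different players may take different candidates in step 4.

**Theorem 1.** Under Assumptions 1 and 2, the actions of Algorithm 1 satisfy
$$\operatorname{gap}(x_k)\le C\,k^{-1/(16nB^2)}\qquad\text{for all }k\ge1,$$
where $C$ depends only on $n$, $D$ and $\alpha$.

*Proof:* See Appendix A. ∎

For $\alpha>1$, Theorem 3 below shows that the exponent must decay at least inversely with the dimension and exponentially with $N$.

## IV. NASH EQUILIBRIUM SEEKING AT THE OPTIMAL RATE

We now measure the returned profile $y_k$. Throughout, $s\ge1$, and we take $s=1$ when $\alpha=1$. Put $A=\alpha^{\Delta+1}$ and
$$
\Lambda_s(k)=\begin{cases}
\dfrac{\log^2k}{2(\Delta+1)\log(1+D)},&\alpha=1,\\[3mm]
\dfrac{s}{A-s}\,\log k,&s<A,\\[3mm]
\dfrac{\log k\,\log\log k}{\log A},&s=A>1,\\[3mm]
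(\log k)^{\log s/\log A+o(1)},&s>A>1.
\end{cases}
$$
From here on, asymptotic notation refers to a fixed game.

### A. Simulating a batch method

A *batch method* is a deterministic centralized procedure. It successively chooses batches of at most $m_R,m_{R-1},\dots,m_1$ points of $\mathcal X$. After each batch it learns the gradients at those points to within $\eta$, and at the end it outputs a point of $\mathcal X$.

A batch started at time $t$ can contain almost $t$ points. When $\alpha>1$, its results can be made known to all players by about time $t^A$. So there is room for batches of sizes about $k^{1/A},k^{1/A^2},\dots$ before time $k$.

The results are transmitted through actions. For each player $l$, fix a sequence of pairs $(x,x')$ of profiles differing only in block $l$, dense among all such pairs. To send a bit at level $J$, the players go through the first $J$ pairs. For each pair they play $x$, and then $x'$ if the bit is $1$ or $x$ again if it is $0$. Only $l$ needs to know the bit. Another player reads $1$ if its feedback changes within some pair.

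> **Algorithm 2: Batch Simulation (Player $i$)**
>
> For $J=1,2,\dots$, run job $J$ on its own set of iterations, with deadline $K=2^J$ and bits sent at level $J$. **In each job:**
>
> 1. Send the bit $1$, and record whom you hear as your neighbors. Relay the known edges for $N-1$ phases to learn your component and its diameter.
> 2. For each batch of the batch method for that component, play its points and round your feedback. Relay all known rounded values for as many phases as the diameter. Compute the next batch from the common rounded table.
>
> **Return**, for $2^J\le k<2^{J+1}$, your block of the output of job $J$ as $y_k^i$. Play $y_k^i$ in iterations that no job uses.

**Lemma 2.** Suppose Assumptions 1 and 2 hold and the interaction graph is connected. The jobs can be scheduled so that, for all large $J$, job $J$ executes the batch method by iteration $K$, with parameters as follows. Writing $\Sigma=\sum_{j=1}^Rs^j\log m_j$,
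$$\tfrac12\log^3J\le\log m_j\le\log K,\qquad\Sigma\ge(1-o(1))\Lambda_s(K),\qquad RK\eta\le e^{-2\Sigma}.$$

*Proof:* See Appendix B. ∎

### B. Upper and lower bounds

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 has the following guarantees with suitable batch methods.

(i) In every game, $\operatorname{gap}(y_k)\le\exp\big(-(\tfrac2n-o(1))\Lambda_1(k)\big)$.

(ii) In every $s$-regular game of width $w$ with quadratic growth,
$$\operatorname{gap}(y_k)\le\exp\big(-(\tfrac2w-o(1))\Lambda_s(k)\big).$$

In (ii) the players use $s$ and $w$, but need not know $\Delta$, $\mu$ or the matrices $W_e$.

*Proof:* See Appendix C. ∎

**Theorem 3.** Fix $w$, $s$ and a connected graph $\Gamma$ of diameter $\Delta$. Let every strategy space be a $w$-dimensional cube, and let $d_k^i=\lfloor Dk^\alpha\rfloor$. For every randomized protocol there is an $s$-regular game of width $w$, with interaction graph $\Gamma$ and a strongly convex potential satisfying Assumption 1, such that with probability at least $1/2$,
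$$\operatorname{gap}(y_k)\ge\exp\big(-(\tfrac2w+o(1))\Lambda_s(k)\big)$$
along a fixed infinite sequence of iterations. This remains true if neighbors may exchange arbitrary messages subject to the same delays.

*Proof:* See Appendix D. ∎

Thus Theorem 2(ii) is sharp. For $s<\alpha^{\Delta+1}$ the optimal rate is
$$k^{-\frac{2s}{w(\alpha^{\Delta+1}-s)}+o(1)},$$
and it is superpolynomial once $s\ge\alpha^{\Delta+1}$. The constant in Theorem 2(i) is sharp for one player, and is within a factor $N$ of optimal for players of equal dimension. Taking $\Gamma$ to be a path and $y_k=x_k$ shows that, for $\alpha>1$, no protocol can improve the exponent of Theorem 1 beyond $2/(w(\alpha^N-1))$, where $n=Nw$.

## V. CASE STUDY: ROUTING GAMES

As in [1], each player splits a fixed demand among a prescribed set of routes and observes the costs of those routes. Road $e$ has a nondecreasing Lipschitz cost $\varphi_e$ and carries a load $\ell_e(x)$. Wardrop equilibria are the minimizers of
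$$\Phi(x)=\sum_e\int_0^{\ell_e(x)}\varphi_e(\tau)\,d\tau.$$

We eliminate the flow on each player's last route, so that partial derivatives are differences of observed route costs. Then
$$\Phi(x)=\sum_e\phi_e(\langle b_e,x\rangle),\qquad\phi_e\text{ convex},\quad b_e\in\{0,\pm1\}^n.\tag{1}$$
The constraints defining $\mathcal X$ also have normals in $\{0,\pm1\}^n$. These games have width $1$, but they need not have quadratic growth. The next theorem does not require it.

**Theorem 4.** Under Assumption 2, there is a batch method, depending on neither the road network nor its costs, with which Algorithm 2 achieves in every routing game
$$
\operatorname{gap}(y_k)\le\begin{cases}
k^{-2/(\alpha^{\Delta+1}-1)+o(1)},&\alpha>1,\\[2mm]
\exp\Big(-\dfrac{(1-o(1))\log^2k}{(\Delta+1)\log(1+D)}\Big),&\alpha=1.
\end{cases}
$$
Both rates are optimal in the sense of Theorem 3, for every connected interaction graph, already with two routes per player.

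*Proof:* See Appendix E. ∎

## VI. CONCLUSIONS

In a game of fixed dimension, polynomially growing delays permit polynomial convergence, even though they leave only $O(\log\log k)$ round trips. For routing games with superlinear delays, the optimal exponent depends only on $\alpha$ and on the diameter of the interaction graph.

Two gaps remain. Our sharp upper bounds concern the returned profile, and we do not know whether every played action can converge equally fast. For unrestricted potentials with several players, the constants in Theorems 2(i) and 3 differ.

## REFERENCES

[1] Y. Huang and J. Hu, "On the convergence rates of a Nash equilibrium seeking algorithm in potential games with information delays," arXiv:2209.12078, 2022.

[2] A. Héliou, P. Mertikopoulos, and Z. Zhou, "Gradient-free online learning in continuous games with delayed rewards," *ICML*, 2020.

[3] Z. Zhou, P. Mertikopoulos, N. Bambos, P. Glynn, and Y. Ye, "Distributed stochastic optimization with large delays," *Math. Oper. Res.*, 2022.

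[4] I. Bistritz, Z. Zhou, X. Chen, N. Bambos, and J. Blanchet, "No weighted-regret learning in adversarial bandits with delays," arXiv:2103.04550, 2021.

[5] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," *ALT*, 2020.

[6] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503, 2024.

[7] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, and W. U. Bajwa, "DREAM: Delay-resistant acceleration with momentum," arXiv:2610.37444, 2026.

[8] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

[9] Y. Censor and Y. Shehu, "Minimax round complexity of delayed first-order methods for monotone variational inequalities," arXiv:2612.09460, 2026.

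[10] R. M. Karp and W. L. Miranker, "Parallel minimax search for a maximum," *J. Combin. Theory*, 1968.

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

[12] J. Duchi, F. Ruan, and C. Yun, "Minimax bounds on stochastic batched convex optimization," *COLT*, 2018.

[13] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[14] H. P. Young, "Learning by trial and error," *Games Econ. Behav.*, 2009.

[15] Y. Babichenko, "Completely uncoupled dynamics and Nash equilibria," *Games Econ. Behav.*, 2012.

[16] J. Fearnley, M. Gairing, P. W. Goldberg, and R. Savani, "Learning equilibria of games via payoff queries," *JMLR*, 2015.

[17] D. S. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, 1990.

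[18] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[19] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete Comput. Geom.*, 1987.

## APPENDIX

### A. Proof of Theorem 1

*The schedule is feasible.* Note that $\delta\le\epsilon^4$. For small $\epsilon_0$ there are at most $(2/\epsilon)^{3n}$ patches, $h^{-n}$ sites per patch, and $(2/\delta)^n(2/\epsilon)^nh^{-n}$ candidates. Hence a phase needs at most
$$N(2/\delta)^n(2/\epsilon)^{4n}h^{-3n}\le N2^{5n}\delta^{-14n}\le t_j$$
iterations. A phase starting at $t\ge t_j$ therefore ends by $2t-1$, and its feedback arrives before the next phase starts. All $N$ phases, with their waits, finish by $C't_j^{\alpha^N}$, where $C'$ depends only on $N,D,\alpha$. For small $\epsilon_0$ this is at most $t_j^B=t_{j+1}$.

We prove by induction that in every epoch $j\ge1$,
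$$|c_a-p_\epsilon(a)|\le\epsilon\qquad\text{for all }a\in\mathbb G(\epsilon).\tag{2}$$
Consider an epoch $j\ge0$, assuming (2) if $j\ge1$. Fix $q\in\mathbb G(\delta)$, and put $p=p_\delta(q)$ and $F(x)=\nabla\Phi(x)+\delta(x-q)$. The map $F$ is $2$-Lipschitz with $\|F\|\le2$. Optimality of $p$ gives
$$\langle F_i(p),p^i-u\rangle\le0\qquad\text{for all }i\text{ and }u\in\mathcal X_i.\tag{3}$$

*The table covers $p$.* Choose $a\in\mathbb G(\epsilon)$ with $\|a-p\|\le\sqrt n\,\epsilon$. We claim that $|p-c_a|\le\rho$. For $j=0$ this holds because $\Pi$ is nonexpansive. For $j\ge1$, the definition of proximal points gives
$$\tfrac\epsilon2\|p_\epsilon(p)-p\|^2\le\operatorname{gap}(p)\le n\delta/2\le\epsilon^3/2.$$
Since $p_\epsilon$ is nonexpansive, (2) yields $|p-c_a|\le\epsilon+\sqrt n\,\epsilon+\epsilon\le\rho$.

*Some candidate survives.* If $u\in\mathcal X$ and $|u-c_\omega|\le2\rho$, rounding each coordinate of $(u-c_\omega)/h$ toward zero gives a site of $\omega$ within $\sqrt n\,h$ of $u$. Applied to $p$ and the patch $(a,a,0)$, this gives an inner site $\bar x$. By (3),
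$$\langle F_i(\bar x),\bar x^i-u\rangle\le2nh+2\sqrt n\,h\le4nh\qquad\text{for all }i\text{ and }u\in\mathcal X_i.$$
So nobody vetoes $(q,\bar x)$ in step 2. No player then deviates on its account in step 3, and it is never vetoed.

*Any surviving candidate is accurate for the player who takes it.* Suppose player $i$ takes $(q,x)$. Since $x$ is inner, $|x-c_{a'}|\le\rho$ for some $a'$.

Draw an arrow $l\to l'$ if, on some patch, $\nabla_{l'}\Phi$ differs between two sites whose indices differ only in block $l$. Let $S$ consist of $i$ and all players with a directed path to $i$. A veto crosses every arrow in one relay phase, so no member of $S$ vetoed $(q,x)$ in step 2. Together with (3), this gives
$$\langle F_S(x)-F_S(p),x^S-p^S\rangle\le4nNh.\tag{4}$$
No arrow enters $S$ from outside, and the site indices form a product over players. Hence on each patch, $\nabla_S\Phi(x(\omega,z))$ depends only on $z^S$.

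Let $u_\tau=(1-\tau)p+\tau x$. For $\tau\in\{0,\epsilon,\dots,1-\epsilon\}$, let $v_\tau$ agree with $u_{\tau+\epsilon}$ on $S$ and with $u_\tau$ elsewhere. For the patch $\omega=(a,a',\tau)$ we have $|u_\tau-c_\omega|\le\rho$. Thus both $u_{\tau+\epsilon}$ and $v_\tau$ are within $2\rho$ of $c_\omega$ in the norm $|\cdot|$. Their rounded sites have the same $z^S$, so
$$\|\nabla_S\Phi(u_{\tau+\epsilon})-\nabla_S\Phi(v_\tau)\|\le2\sqrt n\,h.$$
Convexity gives $\langle\nabla_S\Phi(v_\tau)-\nabla_S\Phi(u_\tau),x^S-p^S\rangle\ge0$. Summing over the $1/\epsilon$ values of $\tau$,
$$\langle\nabla_S\Phi(x)-\nabla_S\Phi(p),x^S-p^S\rangle\ge-2nh/\epsilon.$$
Subtracting this from (4), we obtain for small $\epsilon_0$
$$\delta\|x^S-p^S\|^2\le4nNh+2nh/\epsilon\le\delta^3.$$
Hence $\|x^i-p^i\|\le\delta$, which is (2) for the next epoch.

*The rate.* In epoch $j\ge1$, (2) and $\operatorname{gap}(p_\epsilon(a))\le n\epsilon/2$ give $\operatorname{gap}(c_a)=O(\epsilon)$. Every played profile is within $O(\epsilon)$ of a convex combination of two table entries, so it has gap $O(\epsilon)$. These constants depend only on $n$. Finally,
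$$\epsilon_j=t_{j+1}^{-1/(16nB^2)}\le k^{-1/(16nB^2)}\qquad\text{for }k<t_{j+1}.$$
Enlarging $C$ covers $k<t_1$. ∎

### B. Proof of Lemma 2

For $2^b\le J<2^{b+1}$, reserve for job $J$ the iterations congruent to $2^b(2(J-2^b)+1)$ modulo $2^{2b+1}$. These progressions are disjoint and have step at most $2J^2$.

By continuity of $\nabla\Phi$ and density of the pairs, for all large $J$ every bit is read correctly by all neighbors of its sender. Non-neighbors always read $0$. Step 1 then reveals the graph, and $\Delta$ relay phases give everyone the same table. In the finitely many other jobs, any undefined choice is made arbitrarily.

Let $\beta=3+\lceil\log s/\log\alpha\rceil$, with $\beta=3$ if $\alpha=1$. Set
$$\eta=2^{-J^\beta},\qquad U(t)=(1+D)(1+3/J)^\alpha\,t^\alpha.$$
If a phase starts at time $t\ge J$ and spans at most $t/J$ iterations, its feedback arrives before $U(t)$. We start the next phase at $U(t)$.

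Define times backward by $t_0=K$ and $t_{j-1}=U^{\Delta+1}(t_j)$, where the power denotes iteration. Let $R$ be the last index with $t_R\ge\exp(\log^3J)$. Batch $j$ starts at $t_j$ and has size $m_j=\lfloor t_j/J^{\beta+5}\rfloor$.

A relay phase for this batch carries $O(m_jJ^\beta)$ bits. It spans $O(m_jJ^{\beta+3})$ iterations, which is at most $t_j/J$ for large $J$. The phase that plays the batch is shorter. Step 1 starts at $\exp(\log^2J)$, and each of its phases spans $O(J^3)$ iterations. It ends by $\exp(O(\log^2J))<t_R$. So the schedule is feasible.

We have $\log m_j=(1-o(1))\log t_j$ uniformly in $j$, which gives the first claim.

If $\alpha=1$, then $\log t_j=\log K-j(\Delta+1)(\log(1+D)+o(1))$. Summing this arithmetic progression gives $\Sigma=(1-o(1))\Lambda_1(K)$.

If $\alpha>1$, then $\log t_j=A^{-j}\log K+O(1)$. Hence $A^R\le J$ and $R=(1-o(1))\log J/\log A$, and
$$\Sigma=(1-o(1))\log K\sum_{j=1}^R(s/A)^j.$$
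This gives the other three cases of $\Lambda_s$.

In all cases $R=O(J)$ and $\Sigma=o(J^\beta)$, which gives the last claim. ∎

### C. Proof of Theorem 2

The potential is a sum of potentials of the connected components. These inherit our hypotheses and do not affect each other's feedback. The claimed rates only improve as $n$ or $\Delta$ decreases. So we may assume that the graph is connected.

Since $K\le k<2K$, Lemma 2 reduces the task to constructing batch methods with gap $\exp(-(2/n-o(1))\Sigma)$ for (i) and $\exp(-(2/w-o(1))\Sigma)$ for (ii). Below, $J$ is large and $m$ is the size of the current batch. By Lemma 2, $\log J=o(\log m)$ uniformly over batches.

*Proof of (i).* We use the ε-net theorem [19]: for a probability measure and a family of sets of VC dimension $v$, some $O(v\kappa^{-1}\log(2/\kappa))$ points meet every member of measure at least $\kappa$. Ellipsoids in $\mathbb R^n$ have finite VC dimension. By John's theorem, the interior of a convex body contains an open ellipsoid with at least $n^{-n}$ of its volume. Since $\log m\le J$, every bounded convex set $P$ of positive volume therefore contains $m$ points that meet all its convex subsets of volume at least $(J^2/m)\operatorname{vol}P$.

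Start with $P=\mathcal X$. In each batch, query such points $q$, form $q^+$ and $G_q$ as in Lemma 1, and replace $P$ by
$$\{x\in P:\langle G_q,q-x\rangle>0\text{ for all queried }q\}.$$
This convex set contains no queried point, so its volume is less than $(J^2/m)\operatorname{vol}P$. Stop early if the volume becomes zero. At the end,
$$\operatorname{vol}P<\theta^n\operatorname{vol}\mathcal X,\qquad\text{where }\theta^n=\prod_j(J^2/m_j).$$

For any $x\in\mathcal X$, the subset $x+\theta(\mathcal X-x)$ of $\mathcal X$ thus contains a point $x'\notin P$. Some queried $q$ has $\langle G_q,q-x'\rangle\le0$, and for that $q$,
$$\langle G_q,q-x\rangle-\tfrac12\|G_q\|^2\le\theta\sqrt n\,\|G_q\|-\tfrac12\|G_q\|^2\le n\theta^2/2.$$
The left side is affine in $x$. By the minimax theorem there are convex weights $\pi_q$, determined by the data, for which its weighted average is at most $n\theta^2/2$ for all $x\in\mathcal X$. Output $\sum_q\pi_qq^+$. By Lemma 1 and convexity, its gap is at most
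$$n\theta^2/2+\sqrt n\,\eta\le\exp(-(2/n-o(1))\Sigma).\qquad∎$$

For (ii), we first show that few queries determine the gradient on a whole lattice.

**Lemma C.1.** Let the game have width $w$. For $c\in\mathcal X$ and $r>0$, put $M=\lfloor(m/J)^{1/w}\rfloor$, $h=r/M$, and
$$Q=\{x\in\mathcal X\cap(c+h\mathbb Z^n):\|x-c\|_\infty\le2r\}.$$
One batch of at most $m$ points, chosen without knowing the $W_e$, determines $\nabla\Phi$ on $Q$ to within $m\eta$.

*Proof:* Let $\mathcal V$ be the space of functions on $Q$ spanned by the indicators of the sets $\{x:W(x-c)=hv\}$, for $W\in\{0,\pm1\}^{w\times n}$ and $v\in\mathbb Z^w$. Every coordinate of $\nabla\Phi$ lies in $\mathcal V$. Its dimension $d$ satisfies $d\le3^{wn}(4nM+1)^w\le m$.

Take a basis $f_1,\dots,f_d$, and query points $q_1,\dots,q_d\in Q$ that maximize $|\det(f_a(q_b))|$. By Cramer's rule, there are functions $L_b$ with $|L_b|\le1$ such that $f(x)=\sum_bL_b(x)f(q_b)$ for all $f\in\mathcal V$ and $x\in Q$. Apply this formula to the approximate gradients. ∎

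*Proof of (ii).* We maintain $c\in\mathcal X$ and $r$ with $\operatorname{dist}(c,\mathcal X_*)\le r$, starting from any $c$ and $r=\sqrt n$. Each batch applies Lemma C.1 and replaces $r$ by $r'=Jh^s$. Thus
$$\log(1/r')=s\log(1/r)+(1-o(1))\tfrac sw\log m.$$
The final radius is $\exp(-(1/w-o(1))\Sigma)$. Throughout, $h=o(1)$ and $h^s\ge e^{-2\Sigma}\ge m\eta$. It remains to find a new center within $r'$ of $\mathcal X_*$ with gap at most $r'^2$.

Let $x\in\mathcal X$ with $\|x-c\|\le r$. Since $\mathcal X$ has nonempty interior, there is a constant $C$ such that $x+Ch(\mathcal X-x)$ contains a lattice cube with $\lceil s\rceil$ points per side. For large $J$ this cube lies in $Q$. Tensor-product interpolation on the cube reproduces polynomials of degree $\lceil s\rceil-1$, and its weights at $x$ are bounded by a constant. By Taylor's theorem, it estimates $\nabla\Phi(x)$ with error $O(h^s+m\eta)$, which is at most $\delta:=\sqrt J\,h^s$.

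Using these estimates to form $x^+$, choose such an $x$ with $\|x-x^+\|\le\delta$. One exists, because any minimizer within $r$ of $c$ qualifies. Put $e=\operatorname{dist}(x^+,\mathcal X_*)$. Lemma 1, applied with the minimizer nearest to $x^+$, gives
$$\mu e^2\le\operatorname{gap}(x^+)\le\delta^2/2+2\delta e.$$
So $e=O(\delta)$ and $\operatorname{gap}(x^+)=O(\delta^2)$. Since $r'=\sqrt J\,\delta$, the point $x^+$ serves as the new center. Output the last center. ∎

### D. Proof of Theorem 3

Let $T(t)=t+\lfloor Dt^\alpha\rfloor+1$. Decisions made before $T(t)$ can use only feedback generated before $t$. We count any messages as part of the sender's decision and of the receiver's feedback. Runs on different games are compared with the same random seed.

**Lemma D.1.** Consider two games in which each player's feedback depends only on itself and its neighbors in $\Gamma$. Suppose their feedback differs only for player $a$, and only when $x^a\in V$. Suppose that in the first game, $a$ plays outside $V$ before time $t$. Then a player at distance $d$ from $a$ makes the same decisions in both games before $T^{d+1}(t)$.

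*Proof:* Put $\tau_i=T^{\operatorname{dist}(a,i)}(t)$. It suffices to show that the feedback generated for each player $i$ before $\tau_i$ is the same in both games. Take a violation at the earliest time, say $k<\tau_i$.

If $l$ is $i$ or a neighbor of $i$, then $k<T(\tau_l)$. So the decision of $l$ at time $k$ uses only feedback generated before $\min(k,\tau_l)$, and it is the same in both games. If $i=a$, we also have $x^a_k\notin V$. Hence the feedback for $i$ at time $k$ agrees, a contradiction. ∎

*The construction.* We work on $\mathcal X_i=[-1,1]^w$; a fixed rescaling at the end gives Assumption 1. Let
$$\Phi_0(x)=\tfrac12\sum_i\|x^i\|^2+\tfrac12\sum_{\{i,l\}\in\Gamma}\|x^i-x^l\|^2.$$
Its Hessian is $(I+\mathcal L)\otimes I_w$, where $\mathcal L$ is the Laplacian of $\Gamma$. Since $\Gamma$ is connected, $P=(I+\mathcal L)^{-1}$ has positive entries and unit row sums.

Take players $a,b$ at distance $\Delta$, with $a=b$ if $N=1$, and put $\nu=P_{ab}$. Let $i_j=a$ for odd $j$ and $i_j=b$ for even $j$. For a small constant $\epsilon\le1/8$, set $t_1=\rho_1=1$ and
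$$\epsilon_j=\frac{\epsilon}{j^2},\qquad t_{j+1}=T^{\Delta+1}(t_j),\qquad\sigma_j=\epsilon_j\rho_j^s,\qquad\rho_{j+1}=\epsilon_j\nu\sigma_j\,t_{j+1}^{-1/w}.$$

Draw $\theta_1,\theta_2,\dots$ independently and uniformly from the unit ball of $\mathbb R^w$. Fix a smooth function $\chi$ that equals $1$ on the ball of radius $1/2$ and is supported in the open unit ball. Starting from $\xi_0=0$, define
$$\xi_j^i=\xi_{j-1}^i+P_{i,i_j}\sigma_j\theta_j,\qquad f_j(u)=-\sigma_j\big\langle\theta_j,u-\xi_{j-1}^{i_j}\big\rangle\,\chi\Big(\frac{u-\xi_{j-1}^{i_j}}{\rho_j}\Big).$$
The function $f_j$ is supported in the open ball $V_j$ of radius $\rho_j$ about $\xi_{j-1}^{i_j}$. Let $\Phi_j(x)=\Phi_{j-1}(x)+f_j(x^{i_j})$ and $\Phi=\lim_j\Phi_j$.

By scaling, the Hölder norm of order $s$ and the Lipschitz constant of $\nabla f_j$ are $O(\epsilon_j)$. For small $\epsilon$, all these potentials are therefore $s$-regular and $\frac12$-strongly convex, with bounds independent of the $\theta_j$. They have width $w$ and interaction graph $\Gamma$.

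Since $\sigma_{j+1}\le\epsilon\,\epsilon_j\nu\sigma_j$, the limit $\xi=\lim_j\xi_j$ exists and satisfies
$$|\xi-\xi_{j-1}|\le2\sigma_j\le\rho_j/4.\tag{5}$$
Hence $\nabla f_j(\xi^{i_j})=-\sigma_j\theta_j$ for every $j$. By the definition of $\xi$, it follows that $\nabla\Phi(\xi)=0$. So $\xi$ is the minimizer.

*Each perturbation stays hidden.* Let $k_j=t_{j+1}-1$. Let $E_j$ be the event that, in the run on $\Phi_{j-1}$, player $i_{j+1}$ does both of the following:

- it plays outside $V_{j+1}$ before $t_{j+1}$;
- at time $k_j$, it returns a point at distance at least $\epsilon_j\nu\sigma_j$ from $\xi_j^{i_{j+1}}$.

Condition on the seed and on $\theta_1,\dots,\theta_{j-1}$. The run on $\Phi_{j-1}$ is then fixed, while $\xi_j^{i_{j+1}}$ is uniform in a ball of radius $\nu\sigma_j$. Therefore
$$\Pr(E_j^c)\le t_{j+1}\Big(\frac{\rho_{j+1}}{\nu\sigma_j}\Big)^w+\epsilon_j^w\le2\epsilon_j.$$
All the $E_j$ hold with probability at least $1-4\epsilon\ge1/2$. By Fubini's theorem, we can fix the $\theta_j$ so that this is true over the seed alone. Assume from now on that all the $E_j$ hold.

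We claim that in the run on $\Phi_{j-1}$, player $i_j$ avoids $V_j$ before $t_j$. This is vacuous for $j=1$. Given the claim for $j$, Lemma D.1 shows that the runs on $\Phi_{j-1}$ and $\Phi_j$ agree for all players before $t_j$, and for player $i_{j+1}$ before $t_{j+1}$. So both statements in $E_j$ also hold for the run on $\Phi_j$. The first of them is the claim for $j+1$.

Consequently, the runs on all $\Phi_l$ with $l\ge j$ agree before $t_{j+1}$. During that time they avoid the support of every perturbation with index above $j$. They thus coincide with the run on $\Phi$ before $t_{j+1}$. By $E_j$, (5) and strong convexity,
$$\operatorname{gap}(y_{k_j})\ge\tfrac14(\epsilon_j\nu\sigma_j-2\sigma_{j+1})^2\ge\tfrac1{16}(\epsilon_j\nu\sigma_j)^2.$$

*The rate.* The definitions give
$$\log(1/\sigma_j)=s\log(1/\sigma_{j-1})+\tfrac sw\log t_j+O(\log(j+1)).$$
Unrolling this recursion,
$$\log\frac1{\operatorname{gap}(y_{k_j})}\le\frac2w\sum_{l=1}^js^l\log t_{j+1-l}+O\big(s^j+j\log(j+1)\big).\tag{6}$$

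If $\alpha=1$, then $\log t_j=j(\Delta+1)\log(1+D)+O(1)$. The right side of (6) is $(2/w+o(1))\Lambda_1(k_j)$.

If $\alpha>1$, then $\log t_{j+1}=A\log t_j+O(1)$ and $t_j\to\infty$. So $\log t_j=CA^j+O(1)$ for some $C>0$, and the right side of (6) equals
$$\frac2w\log k_j\sum_{l=1}^j(s/A)^l+O\big(s^j+j\log(j+1)\big).$$
For $s\le A$ this is $(2/w+o(1))\Lambda_s(k_j)$. For $s>A$ it is $O(s^j)=O\big((\log k_j)^{\log s/\log A}\big)$. ∎

### E. Proof of Theorem 4

*Upper bound.* As in Appendix C, we may assume that the graph is connected, since restricting to a component preserves the form (1). It suffices to give a batch method with gap $\exp(-(2-o(1))\Sigma)$, where $s=1$.

The hyperplanes $b^\perp$, for nonzero $b\in\{0,\pm1\}^n$, divide $\mathbb R^n$ into pointed rational cones. Let $\mathcal U$ be a finite set containing one integer generator of each of their extreme rays. By Carathéodory's theorem, every vector is a nonnegative combination of at most $n$ members of $\mathcal U$ from a single cone. Each form $\langle b,\cdot\rangle$ has the same weak sign on all these members.

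We maintain a set $\mathcal B=\{x\in\mathcal X:\|x-c\|_\infty\le r\}$, starting from any $c\in\mathcal X$ and $r=1$. In each batch, Lemma C.1 with $w=1$ gives estimates $\hat F$ of $\nabla\Phi$ at the lattice points of $\mathcal B$. Put $\zeta=K\eta\max_{u\in\mathcal U}\|u\|$. Choose a lattice point $y\in\mathcal B$ such that
$$\langle\hat F(y+hu),u\rangle\ge-\zeta\qquad\text{whenever }u\in\mathcal U\text{ and }y+hu\in\mathcal B.\tag{7}$$
By convexity, a minimizer of $\Phi$ over the lattice points of $\mathcal B$ satisfies (7). So such a $y$ exists.

Let $x$ minimize $\Phi$ over $\mathcal B$, and write $x-y=\sum_l\lambda_lu_l$ as above. The sign property has three consequences.

1. We have $\sum_l\lambda_l\le\|x-y\|_1\le n$.
2. Every $v=y+\sum_l\tau_lu_l$ with $0\le\tau_l\le\lambda_l$ lies in $\mathcal B$. Indeed, each linear form defining $\mathcal B$ takes at $v$ a value between its values at $y$ and $x$.
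3. If such a $v$ has $\tau_l\ge h$, then $\langle\nabla\Phi(v),u_l\rangle\ge\langle\nabla\Phi(y+hu_l),u_l\rangle\ge-2\zeta$. The first inequality holds term by term in (1), because $\phi_e'$ is nondecreasing and $\langle b_e,v-y-hu_l\rangle\langle b_e,u_l\rangle\ge0$. The second follows from (7).

Put $x'=y+\sum_l\min(\lambda_l,h)u_l$. Integrating the third consequence along the segment from $x'$ to $x$ gives
$$\Phi(x')\le\min_{\mathcal B}\Phi+2n\zeta.$$
Also $\|x'-y\|\le Jh$ for large $J$. Replace $(c,r)$ by $(y,Jh)$. The new set $\mathcal B$ contains $x'$.

After the last batch, $r=\exp(-(1-o(1))\Sigma)$, and the last $x'$ satisfies $\|x'-y\|\le r$ and $\operatorname{gap}(x')\le2nR\zeta$. Output $y^+=\Pi(y-\hat F(y))$. Lemma 1, with comparison point $x'$, and Lemma 2 give
$$\operatorname{gap}(y^+)\le r^2/2+O(RK\eta)\le\exp(-(2-o(1))\Sigma).$$

*Lower bound.* We realize the games of Appendix D, with $w=s=1$, as routing games. Player $i$ sends flow $1+x^i$ on an upper route and $1-x^i$ on a lower route.

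Each route contains one private road. For each edge $\{i,l\}$ of $\Gamma$, one road is shared by the upper route of $i$ and the lower route of $l$, and another by the lower route of $i$ and the upper route of $l$. All these roads cost $1+\ell/2$ at load $\ell$, and private links of zero cost join them into routes. The resulting potential is $\Phi_0$ plus a constant.

Adding $f_j'(\ell-1)$ to the cost of the private upper road of player $i_j$ adds $f_j(x^{i_j})$ to the potential. For small $\epsilon$, these costs remain positive, increasing and Lipschitz. Each player's route costs depend only on itself and its neighbors. The perturbation $f_j$ changes only the route costs of $i_j$, and only when $x^{i_j}\in V_j$. Lemma D.1 therefore applies with route costs as feedback, and the rest of Appendix D is unchanged. ∎
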